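# IDENTIFYING ONE VARIABLE'S ACTION ROLES WHEN THE REST OF THE WORLD IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logged interaction can reveal whether a policy reads a latent state variable and whether its actions change it. The known guarantee selects the encoder with the fewest within-step dependencies. It requires the noise of the whole scene to vary richly, even when only one variable is of interest. We ask what that variable needs from the rest of the scene. We give a certificate on its own row of the log-density Hessian that identifies the variable and its effect label under nonlinear mixing, without a sparsity objective. Student-type noise supplies the required variation whatever the other variables do. The read label needs an additional first-order condition on the remainder, which cannot be dropped. Counting edges preserves a local guarantee for affine encoders but fails for nonlinear ones: we construct an analytic process in which every sparsest encoder gets both labels of an isolated, certified variable wrong. The obstruction is topological, and no rule that selects a single encoder can always keep every certified variable. A family of at most $n$ scalar readouts can, where $n$ is the state dimension.

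## 1 INTRODUCTION

An audit of a world model often concerns a small part of the scene. Suppose a robot touches a cup while a crank turns elsewhere in the frame. We may want to know whether the logged policy reads the contact force and whether its actions change that force. We may understand the noise in the force well and know nothing about the crank.

Anonymous (2027) shows that both labels can be identified while other variables remain mixed. The conclusion concerns individual variables, but the hypothesis concerns all of them. A vector of log-density derivatives covering the entire state must vary in every direction. One fixed-variance Gaussian coordinate anywhere in the frame violates this hypothesis, and the theorem then says nothing about the contact force.

Related guarantees also constrain the remainder (Appendix G). Recovery of latent Markov networks uses rank conditions on the full state (Zhang et al., 2024; Li et al., 2025a; Ng et al., 2026). Results with less variation assume an invariant remainder (Kong et al., 2022), linear Gaussian latents (Liu et al., 2022), or sparse mixing (Zheng & Zhang, 2023; Li et al., 2025b). Sparsity of the policy identifies its inputs as a block (Cheng et al., 2026). This leaves the following question:

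*What does identifying one variable's roles require of the rest of the world?*

For the effect label, variation at the variable itself suffices. The read label also depends on whether the remainder can absorb the variable unnoticed (Section 3). The selection rule must change as well. An encoder can save edges in the crank by storing the crank's number of turns inside the contact force, and every sparsest encoder may be forced to do so (Section 4).

## 2 PROBLEM FORMULATION

We use the setting of Anonymous (2027) and omit static content until Appendix H.

**Interaction model.** In a *model*, the state lies in a product $\mathcal D\subseteq\mathbb R^n$ of open intervals. A $C^3$ diffeomorphism maps states to frames. Given the current state $u$, the action has a positive density on an open set $\mathcal A$. Given the *context* $c=(u,a)$, the next state has a jointly measurable density $K_c(x)$ that is positive and $C^3$ in $x$. The process is stationary with a positive state density. Write $\ell_c=\log K_c$, and write $\ell_j,\ell_{jr}$ for its derivatives in $x$.

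**Candidates.** A *candidate* is a $C^3$ diffeomorphism $y=h(x)$ onto an open subset of $\mathbb R^n$, equipped with the pushed-forward process. It reproduces the logged law. A *product candidate* has a product of intervals as its domain. The true model is one. We regard coordinates as functions of the frame, and mark a candidate's objects with hats.

**Definition 1 (Role labels).** A coordinate is *read* if its current value and the action are conditionally dependent given the other current coordinates. It is *changed* if its next value and the action are conditionally dependent given the current state. These are its read and effect labels.

Under the role conditions of Anonymous (2027), and for connected $\mathcal A$, the true model's labels describe that paper's read and effect sets.

**Union graph.** The graph $G$ joins two next-step coordinates unless they are independent given the context and all other next-step coordinates. Write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. The *intimate neighbors* of $i$ are
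$$\Psi(i)=\{j\ne i: N[i]\subseteq N[j]\}.$$
The set $U_\Psi$ contains the variables with no intimate neighbor. Its subset $U_{\rm sep}$ contains those that are also intimate to no other variable.

**Full variation.** Let $v_x(c)\in\mathbb R^q$, with $q=2n+|\mathcal E(G)|$, list all $\ell_j$, all $\ell_{jj}$, and the $\ell_{jr}$ on edges. A *relation at $x$* is a vector $\gamma$ such that $\gamma^{\mathsf T}v_x(c)$ is constant for almost every $c$. *Full variation* means that there is no nonzero relation at any $x$. Under it, Anonymous (2027) proves that every candidate with the fewest edges preserves effect labels on $U_\Psi$ and read labels on $U_{\rm sep}$.

## 3 IDENTIFYING ROLES FROM LOCAL VARIATION

### 3.1 WHAT A SINGLE VARIABLE MUST SUPPLY

We allow arbitrary relations, provided they avoid one row of the Hessian.

**Definition 2 (Certificate).** An entry of $v$ is *free* if, at almost every $x$, every relation has coefficient zero on that entry. Coordinate $i$ *varies locally* if $\ell_{ij}$ is free for every $j\in N[i]$. It is *certified* if it varies locally and $\Psi(i)=\varnothing$.

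The definition applies to any candidate, through that candidate's own density and graph. It needs no ground truth. It asks for $\deg(i)+1$ free entries, whereas full variation makes all $q$ entries free.

Freeness still compares the entries at $i$ with the other entries. For suitable noise, that comparison succeeds automatically.

**Proposition 1 (A variable's own noise can suffice).** *Let $\mathcal D=\mathbb R^n$ and $N\subseteq[n]\setminus\{i\}$. Suppose the density of $x_i$ given $(x_{-i},c)$ is proportional to*
$$(1+\varepsilon_i^2)^{-\nu_i}\prod_{j\in N}(1+\varepsilon_i^2+\varepsilon_j^2)^{-\nu_j},\qquad \varepsilon_j=x_j-\mu_j(c), \tag{1}$$
*with $\nu_i>1/2$ and $\nu_j>0$. Suppose $(\mu_j)_{j\in N\cup\{i\}}$ is continuous and its image has an interior point. Then $N(i)=N$ and $i$ varies locally, whatever the law of $x_{-i}$ given $c$.*

For $N=\varnothing$, this is additive Student noise of fixed scale around any nonconstant continuous center. The other variables may be Gaussian with fixed covariance, or may ignore the context entirely.

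### 3.2 SELECTION CRITERION AND READ CONDITIONS

A *certified readout* is a function of the frame that is a certified coordinate of some candidate. Two readouts are *equivalent* if their differentials are parallel at every frame.

**Selection criterion (Collect certified readouts).** Select any family of pairwise inequivalent certified readouts that cannot be enlarged. Its members may come from different candidates.

The effect label needs no further assumption. For the read label we use the following one.

**Assumption 1 (Read conditions at $i$).**

*(i) Exit edges.* Each $j\in N(i)$ has a neighbor $r\notin N[i]$ with $\ell_{jr}$ free.

*(ii) Responsive remainder.* At almost every $x$, no nonzero vector $w$ supported outside $N[i]$ makes $w^{\mathsf T}\nabla\ell_c(x)$ constant for almost every $c$.

For an isolated variable, part (i) is vacuous. Part (ii) then holds for a fixed-covariance Gaussian remainder whose mean is not almost surely confined to a hyperplane.

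### 3.3 LOCAL IDENTIFICATION OF BOTH ROLES

A *recoding* of $x_i$ is a function $T(x_i)$, where $T$ is a diffeomorphism between intervals.

**Theorem 1 (Local role identification).** *In any model, let $U$ be the set of certified true variables.*

1. *Let $i\in U$, and let coordinate $k$ of any candidate vary locally. Either $\partial x_i/\partial y_k\equiv0$, or $y_k$ is a recoding of $x_i$ and has the same effect label.*
2. *Every selected family has at most $n$ members, with linearly independent differentials at every frame. It contains exactly one recoding of each $x_i$ with $i\in U$. Any further members are functions of $(x_j)_{j\notin U}$ alone.*
3. *In the second case of part 1, suppose the candidate is a product candidate and Assumption 1 holds at $i$. Then $y_{-k}$ is an invertible function of $x_{-i}$, and $y_k$ has the read label of $x_i$.*
4. *Under full variation, $U=U_\Psi$ and there are no further members. Assumption 1 then holds at $i\in U$ exactly when $i\in U_{\rm sep}$.*

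The ranges of Anonymous (2027) thus reappear as the case of full variation. With Proposition 1, the theorem also identifies both labels of a contact force with independent Student noise in an otherwise fixed-covariance, responsive Gaussian scene.

**Why is no sparsity objective needed?** Suppose $x_i$ depends on $y_k$. Local variation at $i$ places the true neighborhood of $i$ inside the learned neighborhood of $k$. Local variation at $k$ gives a restriction in the opposite direction: $y_k$ can involve only variables adjacent to that entire true neighborhood. When $i$ has no intimate neighbor, this leaves only $x_i$.

The condition on the remainder cannot be removed from part 3.

**Proposition 2 (The read label is not local).** *There are two models with the same logged law and empty union graphs that share a certified coordinate, which is read in one model and not in the other.*

## 4 SELECTING A SINGLE ENCODER

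### 4.1 WHEN COUNTING EDGES IS LOCAL

Without full variation, the sparsest candidate need not be the true model. One may still hope that its errors stay in the part of the scene that fails to vary. This holds when the unknown mixing is affine.

**Theorem 2 (Affine encoders).** *Let $\mathcal D=\mathbb R^n$. Suppose $i$ is certified and its neighbors vary locally. Every candidate with the fewest edges among the affine maps of $x$ has a coordinate that recodes $x_i$ and carries its effect label. If $i\in U_{\rm sep}$, that coordinate also carries its read label.*

### 4.2 WHEN COUNTING EDGES IS NOT LOCAL

For nonlinear encoders the hope fails, even for a variable with no neighbors.

**Theorem 3 (Every sparsest encoder can be wrong).** *There is a model with an analytic kernel and policy in which an isolated variable $x_0$ is certified, satisfies Assumption 1, and is neither read nor changed. In every candidate with the fewest edges, exactly one coordinate depends on $x_0$. That coordinate is both read and changed.*

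**Example (the crank).** Let $x_0$ be the contact force. A crank has a radius and an angle whose range exceeds one turn. Other machine parts interact with the Cartesian position of its tip. Cartesian coordinates therefore save edges, but they forget the number of turns. An invertible encoder must store that number somewhere. The cheapest place is the contact force, because it has no neighbors to which new edges would spread. The learned force then inherits the labels of the angle.

Theorem 1 identifies both true labels in this process. Its first part also shows that the corrupted coordinate fails the certificate.

A different objective over single encoders cannot remove the difficulty in general.

**Proposition 3 (No single encoder suffices).** *There are three models on $\mathbb R^6$ with the same logged law, with isolated certified variables $z_1,z_2,z_3$ respectively, such that no candidate contains recodings of all three.*

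Any rule that chooses one candidate from this logged law therefore loses a certified variable in one of the three possible true models.

## 5 CONCLUSION

A variable and its effect label can be identified from variation at that variable, with the rest of the scene left arbitrary. Its read label needs more, because the variable can leak into a remainder that does not respond to the context. Edge counting is reliable under full variation, and locally reliable for affine encoders. Otherwise it can mislabel a variable that is disconnected from every failure of variation. An audit should then check the certificate of each coordinate whose labels it reports.

## A LOCAL MIXING RESTRICTIONS

In this appendix, $x$ and $y$ are any two candidates. Put $B=\partial x/\partial y$ and $J=B^{-1}$. At each frame, define
$$F_i=\operatorname{span}\{dx_j:j\in N[i]\},\qquad \hat F_k=\operatorname{span}\{dy_l:l\in\hat N[k]\}.$$
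Candidate log densities are $C^2$. For almost every context, the mixed derivative across a non-edge vanishes throughout the domain (Lin, 1997; Anonymous, 2027, Appendix B.2). On a product domain, the converse follows by integration.

The first lemma is the calculation of Zhang et al. (2024), applied to one entry.

**Lemma 1.** *If $\ell_{jr}$ is free, with $j=r$ allowed, and $\{k,l\}$ is a non-edge of $\hat G$, then $B_{jk}B_{rl}+B_{rk}B_{jl}=0$ at every frame.*

*Proof.* Apply $\partial_{y_k}\partial_{y_l}$ to $\hat\ell_c=\ell_c+\log|\det B|$. For almost every $c$ and every frame,
$$0=\sum_j\ell_{jj}B_{jk}B_{jl}+\sum_{\{j,r\}\in\mathcal E(G)}\ell_{jr}(B_{jk}B_{rl}+B_{rk}B_{jl})+\sum_j\ell_j\,\partial_{y_k}\partial_{y_l}x_j+\partial_{y_k}\partial_{y_l}\log|\det B|.$$
The coefficients and the last term do not depend on $c$, so this is a relation. The coefficient of a free entry vanishes almost everywhere, and hence everywhere by continuity. □

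**Lemma 2 (Two-sided restriction).** *Suppose $i$ varies locally in $x$, and $B_{ik}\ne0$ at some frame. At that frame:*

*(a) $F_i\subseteq\hat F_k$.*

*(b) If $k$ varies locally in $y$, then $J_{kj}=0$ for all $j\notin\{i\}\cup\Psi(i)$.*

*Proof.* (a) Let $l\notin\hat N[k]$. Lemma 1 for $\ell_{ii}$ gives $B_{il}=0$. For $j\in N(i)$, Lemma 1 for $\ell_{ij}$ then gives $B_{ik}B_{jl}=0$. So $B_{jl}=0$ for all $j\in N[i]$.

(b) Choose $r\in N[i]\setminus N[j]$, so that $\{j,r\}$ is a non-edge of $G$. Lemma 1 with the candidates exchanged gives
$$J_{kj}J_{lr}+J_{lj}J_{kr}=0\qquad(l\in\hat N[k]).$$
Multiply by $B_{rl}$ and sum over $l\in\hat N[k]$. By (a), the sum may be extended to all $l$. Since $(BJ)_{rr}=1$ and $(BJ)_{rj}=0$, we obtain $J_{kj}=0$. □

**Lemma 3 (Dichotomy).** *Let $i$ be certified in $x$, and let $k$ vary locally in $y$. Either $B_{ik}\equiv0$, or $dx_i$ and $dy_k$ are parallel everywhere. In the second case, $F_i=\hat F_k$ everywhere.*

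*Proof.* Wherever $B_{ik}\ne0$, Lemma 2(b) makes the differentials parallel. Wherever they are parallel, $dx_i=B_{ik}\,dy_k$, so $B_{ik}\neq0$. The open set $\{B_{ik}\ne0\}$ therefore equals the closed set $\{dx_i\wedge dy_k=0\}$. The frame space is connected, so this set is empty or everything. In the second case $J_{ki}\ne0$ as well, and Lemma 2(a) applies in both directions. □

## B PROOF OF LOCAL ROLE IDENTIFICATION

### B.1 THE VARIABLE AND ITS EFFECT LABEL

Take $x$ to be the true model in Lemma 3. In the second case, $J_{kj}\equiv0$ for $j\ne i$, and $J_{ki}$ never vanishes. Since $\mathcal D$ is a product, $y_k$ is a recoding of $x_i$. The two coordinates generate the same $\sigma$-field, as do the two complete current states. Their effect labels agree. This proves part 1.

### B.2 SELECTED FAMILIES

Let $f_1,\dots,f_m$ be pairwise inequivalent certified readouts. Let $V_\alpha$ be the coordinate vector field of $f_\alpha$ in a candidate that certifies it. Lemma 3 gives $V_\alpha f_\beta=\delta_{\alpha\beta}$. The differentials are therefore independent everywhere, and $m\le n$.

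Each $x_i$ with $i\in U$ is a certified readout. A family that cannot be enlarged contains exactly one member equivalent to it, and that member is a recoding by B.1. For any other member $f$, Lemma 3 with the roles exchanged gives $\partial f/\partial x_i\equiv0$. This proves part 2.

### B.3 THE READ LABEL

Let $O=[n]\setminus N[i]$ and $\hat O=[n]\setminus\hat N[k]$. Lemma 3 gives $F_i=\hat F_k$. We show that column $k$ of $B$ vanishes outside row $i$.

*The neighbors do not move with $y_k$.* Let $j\in N(i)$ have exit edge $\{j,r\}$, and fix a frame. Since $dx_r\notin F_i=\hat F_k$, some $l\in\hat O$ has $B_{rl}\ne0$. Since $dx_j\in\hat F_k$, we have $B_{jl}=0$. Lemma 1 for $\ell_{jr}$ gives
$$B_{jk}=0\qquad(j\in N(i)). \tag{B.1}$$

*The remainder does not move with $y_k$.* Both domains are products and $F_i=\hat F_k$. Hence $x_{N[i]}$ and $y_{\hat N[k]}$ are functions of each other, and fixing either selects the same slice of frames.

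Work on the full-measure set of contexts where the non-edge identities of both candidates hold. There, integration on the product domains gives positive factorizations
$$K_c=\alpha_c(x_{N[i]})\,\beta_c(x_{-i}),\qquad \hat K_c=\hat\alpha_c(y_{\hat N[k]})\,\hat\beta_c(y_{-k}).$$
Fix two such contexts $c,c'$. For almost every value of $x_{N(i)}$, both $\beta_c$ and $\beta_{c'}$ are integrable in $x_O$. On the corresponding slices, the conditional densities in the two coordinate systems are
$$\frac{\beta_c}{\int\beta_c\,dx_O}\qquad\text{and}\qquad\frac{\hat\beta_c}{\int\hat\beta_c\,dy_{\hat O}}.$$
They describe the same law on the slice, so they differ by a Jacobian factor that does not depend on the context. Their log ratios between $c$ and $c'$ therefore coincide.

The second expression shows that this log ratio is constant when only $y_k$ moves. By (B.1), that motion fixes $x_{N(i)}$, and so it fixes the normalizers in the first expression. Differentiating the first log ratio along the motion gives
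$$\sum_{r\in O}B_{rk}\,\partial_{x_r}(\ell_c-\ell_{c'})=0.$$
Continuity extends this identity to every frame. As $c,c'$ were arbitrary, Assumption 1(ii) gives $B_{rk}=0$ for $r\in O$ almost everywhere, and hence everywhere.

*Conclusion.* Row $i$ and column $k$ of $B$ now vanish outside their common entry, so $B$ and $J$ are block diagonal. On the product domains, $x_{-i}$ and $y_{-k}$ are functions of each other. The two read tests thus involve the same $\sigma$-fields, as in Anonymous (2027, Appendix C.2). This proves part 3.

### B.4 FULL VARIATION

All entries are free and Assumption 1(ii) holds. Thus $U=U_\Psi$. Assumption 1(i) says exactly that $N[j]\not\subseteq N[i]$ for every neighbor $j$, which for $i\in U_\Psi$ means $i\in U_{\rm sep}$.

Let $y_k$ be any certified readout, and choose $i$ with $J_{ki}\not\equiv0$. Lemma 3 with the roles exchanged shows that $dy_k$ is parallel to $dx_i$ and that $F_i=\hat F_k$. It remains to show $\Psi(i)=\varnothing$.

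Suppose $j\in\Psi(i)$. For each $l\ne k$, choose $p\in\hat N[k]\setminus\hat N[l]$. Since $N[i]\subseteq N[j]$, Lemma 1 gives
$$B_{jl}B_{rp}+B_{rl}B_{jp}=0\qquad(r\in N[i]).$$
Multiply by $J_{pr}$, which vanishes for $r\notin N[i]$, and sum over $r$. This yields $B_{jl}=0$. Hence $dx_j$ is parallel to $dy_k$ and so to $dx_i$, a contradiction. □

## C NOISE CONDITIONS

### C.1 PROOF OF PROPOSITION 1

Write $\ell_c=\psi_c+\omega_c(x_{-i})$, where $\psi_c$ is the logarithm of (1). For $j\ne i$, the derivative $\ell_{ij}$ vanishes identically exactly when $j\notin N$. So $N(i)=N$. Split $v=v^\psi+v^\omega$ accordingly.

Call $x$ *bad* if some relation at $x$ has a nonzero coefficient on an entry $\ell_{ij}$ with $j\in N[i]$. We show that each line parallel to axis $i$ contains at most $q$ bad points.

Otherwise, take distinct bad points $x^1,\dots,x^{q+1}$ on one line, with witnessing relations $\gamma^t\in\mathbb R^q$. Choose $\lambda\ne0$ with $\sum_t\lambda_t\gamma^t=0$. The vector $v^\omega$ is the same at all these points, so it cancels from the combined relation:
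$$\sum_t\lambda_t(\gamma^t)^{\mathsf T}v^\psi_{x^t}(c)=\text{constant}\quad\text{for almost every }c. \tag{C.1}$$
The left side is a rational function of $\mu(c)$ without real poles. By continuity, (C.1) holds for every $c$. It therefore holds on an open set of values of $\mu$, and is an identity of rational functions.

Put $s_t=x^t_i-\mu_i$ and $e_j=x_j-\mu_j$. The denominators in (C.1) are the polynomials
$$P_t=1+s_t^2,\qquad P_{tj}=1+s_t^2+e_j^2\quad(j\in N)$$
and their squares. These polynomials are irreducible over $\mathbb R$ and pairwise nonproportional. For a given $t$, the terms with squared denominators are
$$\frac{4\lambda_t\nu_i\gamma^t_{ii}s_t^2}{P_t^2}\qquad\text{and}\qquad\frac{4\lambda_t\nu_j\,(\gamma^t_{ii}s_t^2+\gamma^t_{ij}s_te_j+\gamma^t_{jj}e_j^2)}{P_{tj}^2}.$$
Clearing denominators shows that $P_t$ and $P_{tj}$ divide the respective numerators. Each numerator has degree at most two and vanishes at $s_t=e_j=0$, where its divisor equals one. So each numerator is zero. For $\lambda_t\ne0$, this contradicts the choice of $\gamma^t$.

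Finally, the bad set is Borel. Let $\tilde v=(1,v_x(c))$, and average $\tilde v\tilde v^{\mathsf T}/|\tilde v|^2$ over a positive probability density on contexts. The resulting matrix is continuous in $x$, and its kernel encodes the relations. Badness means that one of finitely many unit vectors lies outside its range, which is a rank condition. By Fubini's theorem, the bad set is null. □

### C.2 PROOF OF PROPOSITION 2

All our constructed kernels are bounded below by a positive function that does not depend on the context. Doeblin's theorem then gives an invariant law for the policy-averaged chain (Meyn & Tweedie, 2009). Its density is bounded below by the same function. We start each process from that law.

Let $\mathcal D=\mathbb R^3$ and $\mathcal A=(-1,1)$. The next value of $x_1$ is $a$ plus standard Cauchy noise. The pair $(x_2,x_3)$ is standard Gaussian, independent of that noise and of the context. The policy density is proportional to $\exp(a\tanh u_2)$, so $x_1$ is not read.

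Following the measure-preserving constructions of Hyvärinen & Pajunen (1999), set
$$y=(x_1,\ x_2\cos x_1-x_3\sin x_1,\ x_2\sin x_1+x_3\cos x_1).$$
Rotation preserves the standard Gaussian, so $y$ is a model on $\mathbb R^3$ with the same kernel. Both graphs are empty, and Proposition 1 certifies the first coordinate in both.

In the second model, the policy parameter is $\tanh(y_2\cos y_1+y_3\sin y_1)$. It is nonconstant in $y_1$ whenever $(y_2,y_3)\ne0$. Distinct parameters give distinct action laws and the state density is positive, so $y_1$ is read. □

## D AFFINE ENCODERS

We prove Theorem 2. Consider the symmetric matrices $M$ such that $\operatorname{tr}(M\nabla^2\ell_c)\equiv0$ for almost every $c$. Let $L$ be their orthogonal complement among symmetric matrices. It has three properties.

- Matrices in $L$ vanish on the non-edges of $G$.
- If $\ell_{jr}$ is free, then $e_je_r^{\mathsf T}+e_re_j^{\mathsf T}\in L$, because each such $M$ defines a relation.
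- An affine candidate whose matrix $B$ has columns $b_k$ has the edge $\{k,l\}$ exactly when $b_k^{\mathsf T}Qb_l\ne0$ for some $Q\in L$.

*Unmixing a variable adds no edge.* Let $j$ vary locally. Since $\sum_kB_{jk}J_{kj}=1$, some $k$ has $B_{jk}J_{kj}\ne0$. Replace column $k$ by $e_j$, and set entry $j$ of every other column to zero. The new matrix $B'$ is invertible, because its determinant is $J_{kj}\det B$.

For $l,p\ne k$, we have $b_l'^{\mathsf T}Qb_p'=b_l^{\mathsf T}Q'b_p$, where $Q'$ is $Q$ with row and column $j$ set to zero. Local variation gives $Q'\in L$, so no edge appears between $l$ and $p$. If $e_j^{\mathsf T}Qb'_l\ne0$, then $B_{rl}\ne0$ for some $r\in N(j)$. By Lemma 2(a), $\{k,l\}$ was already an edge. The new graph is thus a subgraph of the old one.

*The graph near $i$.* Start from a sparsest affine candidate with graph $\hat G$. Unmix $i$, using some column $k$, and then unmix each neighbor of $i$. By minimality, the graph remains $\hat G$. Later steps preserve the unit rows and columns already created.

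The final matrix has a column $e_j$ for each $j\in N[i]$, and its other columns vanish on $N[i]$. Hence $\hat N[k]$ indexes exactly these unit columns, and they are adjacent as in $G$. It follows that
$$|\hat N[k]|=|N[i]|,\qquad\hat\Psi(k)=\varnothing.$$

*The original candidate.* It has $B_{ik}\ne0$. Lemma 2(a) and equality of dimensions give $F_i=\hat F_k$. If $B_{il}\ne0$ for some $l\ne k$, the same lemma gives $\hat F_k\subseteq\hat F_l$. Then $l\in\hat\Psi(k)$, which is impossible. So $y_k$ recodes $x_i$ and has its effect label.

If $i\in U_{\rm sep}$, then Assumption 1(i) holds, because the neighbors vary locally. The proof of (B.1) used only that condition and $F_i=\hat F_k$. Hence $b_k=B_{ik}e_i+w$, with $w$ supported outside $N[i]$. Since $F_i=\hat F_k$, the vector $w$ is a combination of the columns $b_l$ with $l\notin\hat N[k]$. For every $Q\in L$ we therefore have $b_k^{\mathsf T}Qw=0=e_i^{\mathsf T}Qw$, so $w^{\mathsf T}Qw=0$.

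For almost every $c$, the function $\ell_c$ is then affine along every line parallel to $w$. Integrability of $K_c$ on $\mathbb R^n$ forces $w=0$. The read labels agree as in Appendix B.3. □

## E THE CRANK PROCESS

We prove Theorem 3.

### E.1 KERNEL, POLICY, AND TRUE LABELS

Let $\Gamma$ consist of an isolated vertex $0$ and the four-dimensional cube graph on $\{1,\dots,16\}$, labeled so that $\{1,2\}$ is an edge. It has 32 edges. Each cube vertex has a closed neighborhood of size five. The closed neighborhoods of two distinct vertices share at most two vertices.

The state is $x=(x_0,\dots,x_{16})$. Its angle $\theta=x_2$ ranges over $(-\pi,3\pi)$, and every other coordinate ranges over $(0,1)$. Define the local diffeomorphism $t$ by
$$t_1=x_1\cos\theta,\qquad t_2=x_1\sin\theta,\qquad t_j=x_j\quad(j\ne1,2).$$
Let $S_1,\dots,S_{66}$ list all $t_j$, all $t_j^2$, and the products $t_jt_r$ over the edges of $\Gamma$. On $\mathcal A=(-1,1)^{16}$, take
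$$K_{u,a}(x)\propto\exp\Big(\sum_{\alpha=1}^{66}u_3^{\alpha}S_\alpha(x)+\sum_{j=1}^{16}a_jx_j\Big),\qquad p(a\mid u)\propto e^{a_1u_2}. \tag{E.1}$$
The use of powers of one history variable follows Anonymous (2027, Appendix E). The kernel is bounded below by a positive constant, so Appendix C.2 gives stationarity.

The factor of $K$ involving $x_0$ contains neither $x_{-0}$ nor $a$, and the policy reads only the angle. Thus $x_0$ is isolated and is neither read nor changed.

A relation $\gamma$ at $x$ acts on (E.1) as a differential operator. Comparing powers of $u_3$ shows that it annihilates every $S_\alpha$ at $x$. The statistics $x_0$ and $x_0^2$ give $\gamma_0=\gamma_{00}=0$, so $x_0$ is certified. A first-order relation annihilates every $dt_j$ and is therefore zero. Hence Assumption 1 holds.

### E.2 A CANDIDATE WITH AT MOST 34 EDGES

Take $y=(x_0+\theta,t_1,\dots,t_{16})$. This local diffeomorphism is injective. Indeed, $(t_1,t_2)$ determines $x_1$ and determines $\theta$ modulo $2\pi$. The inequality $y_0-1<\theta<y_0$ then determines $\theta$.

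Its density, including the indicator of its domain, is a function of $(y_0,y_1,y_2)$ times factors on the vertices and edges of the cube. Its graph is therefore contained in $\Gamma$ together with $\{0,1\}$ and $\{0,2\}$. Every sparsest candidate has at most 34 edges.

### E.3 SPARSEST CANDIDATES ARE LOCALLY CARTESIAN

Let $y$ be any candidate with at most 34 edges, and put $C=\partial t/\partial y$. For a non-edge $\{k,l\}$, comparing powers of $u_3$ gives $\partial_{y_k}\partial_{y_l}S_\alpha=0$ for all $\alpha$. The linear statistics remove the second derivatives of $t$. The quadratic ones then give
$$C_{jk}C_{jl}=0,\qquad C_{jk}C_{rl}+C_{rk}C_{jl}=0\quad(\{j,r\}\in\mathcal E(\Gamma)).$$
Consequently, for $k\ne l$,
$$r\in N_\Gamma[j]\ \text{ and }\ C_{jk}C_{rl}\ne0\quad\Longrightarrow\quad\{k,l\}\in\mathcal E(\hat G). \tag{E.2}$$

Fix a frame. Since $\det C\ne0$, we can relabel $y$ so that the diagonal of $C$ is nonzero there. By (E.2), $\hat G$ contains $\Gamma$. Suppose $C_{jk}\ne0$ with $j\ge1$ and $k\ne j$. Then (E.2) joins $k$ to every vertex of $N_\Gamma[j]\setminus N_\Gamma[k]$. This adds at least three edges to the 32 of $\Gamma$, which is impossible.

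Each row $j\ge1$ of $C$ thus has exactly one nonzero entry at every frame. Its position is locally constant, hence constant, and different rows use different positions. After a fixed relabeling and changes of sign,
$$dy_j\text{ is a positive multiple of }dt_j\qquad(j=1,\dots,16).$$
So $y_j$ recodes $x_j$ for $j\ge3$, the pair $(y_1,y_2)$ depends only on $(x_1,\theta)$, and $y_0$ is the only coordinate that depends on $x_0$.

### E.4 THE OTHER COORDINATES CANNOT COUNT TURNS

The encoder may rescale $t_1$ and $t_2$ differently on different turns. We show that this cannot separate the turns.

For $m=0,1,2$, the map $(t_1,t_2)$ sends the sector $m\pi<\theta<(m+1)\pi$ diffeomorphically onto an open half-disc. The vertical chords of this half-disc are connected. On the sector, therefore, $y_1=f_m(t_1)$ for a continuous, strictly increasing $f_m$ on $(-1,1)$. Continuity across $\theta=\pi$ gives $f_0=f_1$ on $(-1,0)$. Continuity across $\theta=2\pi$ gives $f_1=f_2$ on $(0,1)$. Hence $f_0(0)=f_2(0)$.

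The same argument on the sectors $|\theta-m\pi|<\pi/2$ gives $y_2=g_m(t_2)$, with $g_m$ continuous and strictly increasing and $g_0(0)=g_2(0)$.

Consider the two sheets $0<\theta<\pi/2$ and $2\pi<\theta<5\pi/2$. On each, $(t_1,t_2)$ covers $(0,1/2)^2$. Their images under $(y_1,y_2)$ therefore contain a common open rectangle with lower left corner $(f_0(0),g_0(0))$. So there is a nonempty open set $V\subseteq\mathbb R^{16}$ such that, on each sheet, $x_{-0}\mapsto y_{-0}$ is a diffeomorphism onto a set containing $V$.

### E.5 BOTH LABELS FAIL

*Read.* The mean of $a_1$ under the policy is strictly increasing in $\theta$. If $y_0$ were not read, we would have $\theta=\phi(y_{-0})$ almost surely, for some measurable $\phi$. The state density is positive, so almost everywhere on $V$ the function $\phi$ would lie in both $(0,\pi/2)$ and $(2\pi,5\pi/2)$. Hence $y_0$ is read.

*Effect.* Suppose $y_0$ is not changed. Then for some $u$, the expectation $\mathbb E[\arctan y_0\mid u,a]$ equals a constant $\kappa$ for almost every $a$, and for every $a$ by continuity. Write $w=x_{-0}$ and
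$$M(w)=\mathbb E[\arctan y_0(X_0,w)\mid u],$$
where $X_0$ is the next value of $x_0$. The function $M$ is bounded and continuous. Let $k_u>0$ be the next-step density of $w$ at $a=0$. By (E.1),
$$\int(M(w)-\kappa)\,e^{a^{\mathsf T}w}k_u(w)\,dw=0\qquad(a\in\mathcal A).$$
Differentiating at $a=0$ shows that all moments of $(M-\kappa)k_u$ vanish. Its domain is bounded, so $M\equiv\kappa$.

Choose $w$ and $w'$ on different sheets with the same value of $y_{-0}$. The encoder is injective, so the intervals $y_0((0,1),w)$ and $y_0((0,1),w')$ are disjoint. One lies above the other, and therefore $M(w)\ne M(w')$. This contradiction shows that $y_0$ is changed.

The action enters through a bounded exponential tilt, so the marginal density of $y_0$ is smooth in $a$ wherever it is finite. Since $\mathcal A$ is connected, the derivative-based effect test of Anonymous (2027) is positive as well. □

## F WHY ONE ENCODER CANNOT SUFFICE

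We prove Proposition 3 using two classical theorems.

- There is a contractible open 3-manifold $W$ that does not embed in $\mathbb R^3$ (Kister & McMillan, 1962). Like every 3-manifold, it has a smooth structure.
- A product of two contractible open smooth manifolds of positive dimension is diffeomorphic to Euclidean space if its dimension is at least five (Stallings, 1962).

Fix a diffeomorphism $\Phi:\mathbb R^2\times W\to\mathbb R^5$. Let the frames be $(z,w)\in\mathbb R^3\times W\cong\mathbb R^6$. Draw the action uniformly from $(-1,1)^3$. The next $z_j$ is $a_j$ plus independent standard Cauchy noise. The next $w$ is drawn independently from a fixed positive smooth density on $W$.

For each $j$, the coordinates $(z_j,\Phi(z_{-j},w))$ define a model on $\mathbb R^6$ with this logged law. In that model $z_j$ is isolated, and Proposition 1 certifies it.

Suppose one candidate contained recodings of $z_1,z_2,z_3$. These three coordinates are constant on $\{0\}\times W$. The other three would then embed $W$ in $\mathbb R^3$, which is impossible. □

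## G RELATED WORK

The closest work is Anonymous (2027). It introduces the two labels and the ranges $U_\Psi$ and $U_{\rm sep}$, and it notes that its partial conclusions use the full variation condition. Its graph argument and the intimate-neighbor notion come from Zhang et al. (2024), building on Hyvärinen et al. (2019). That argument uses variation in one direction and closes with a global edge count. Lemma 2 uses one Hessian row in each direction and needs no count. Inclusion of closed neighborhoods also governs the linear symmetries of Gaussian graphical models (Draisma et al., 2013).

Several results identify part of a latent state. Kong et al. (2022) recover conditionally independent changing components beside an invariant block. Liu et al. (2022) treat partial changes of weights in linear Gaussian latent models. Zheng & Zhang (2023) and Li et al. (2025b) trade variation for sparsity of the observation map. Lachapelle et al. (2026) obtain partial disentanglement without within-step dependence. Cheng et al. (2026) need no assumption on the dynamics and recover the policy's inputs as one block. Theorem 1 recovers individual variables, allows within-step dependence and dense nonlinear mixing, and leaves the form of the remainder unrestricted. Its second part is similar in spirit to uniqueness results for linear independent subspace analysis (Theis, 2006).

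Anonymous (2027) also gives two failures of edge counting: one for a graph that includes lagged edges, and one within a pair whose own coupling is fixed. Theorem 3 concerns the union graph, and the mislabeled variable lies in a different connected component from the failure of variation. We know of no earlier result of this kind.

## H SCOPE OF THE RESULTS

Theorem 1 extends to static content $s$ in a connected open domain. Lemma 1 of Anonymous (2027) writes each candidate as $(b(s),h_s(x))$, with $b$ a diffeomorphism and $h$ jointly $C^3$. Define relations at fixed $s$, require the conditions at almost every $(s,x)$, and take differentials in $x$ only. The Jacobian identities of Appendices A and B then hold for almost every $s$, and for all $s$ by continuity. Lemma 3 applies on the connected joint domain. The recodings may depend on $s$, while the matching does not.

All results are population statements, and we give no finite-sample test of the certificate. A selected family may include functions of the uncertified remainder that are not themselves true variables. The read guarantee of Theorem 1 is proved for product candidates. Theorem 3 uses the full candidate class of Anonymous (2027), which permits other domains. Whether edge counting is local among nonlinear product candidates is not settled by that construction, but Proposition 3 excludes a general guarantee of recovering every certified variable in either class.
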